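# COMPACT NONLINEAR PROGRAMS OF POLYTOPAL TYPE: A CRITERION FOR GLOBAL REDUCTION TO LINEARLY CONSTRAINED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine when one change of variables on the whole feasible set makes the constraints of a nonlinear program linear and its objective strongly convex. The programs considered have $C^\infty$ data and a compact, everywhere nondegenerate feasible set whose active sets are those of a simple polytope. In dimension at most four, such a change of variables exists if and only if every face has exactly one stationary point and the strong second-order sufficient condition holds there. The same is true in every dimension after six free variables are adjoined, entering the objective as a sum of squares. Under strict complementarity, the optimal values on the faces classify these programs in the same sense. In dimension five or more, the extra variables can always be omitted if and only if every orientation-preserving diffeomorphism of the 4-sphere is isotopic to the identity.

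Key words: Nonlinear programming, nondegeneracy, hidden convexity, stability, pseudo-isotopy.

AMS Subject Classification: 90C30, 90C31, 57R50.

**1. Introduction.** This paper takes up the global form of a reduction that Robinson carried out locally in [13] and [14]. We consider the problem

$$
\begin{aligned}\text{minimize}\quad& f(x)\\ \text{subject to}\quad& h(x)=0,\\ & g_i(x)\ge 0\quad(i=1,\dots,m),\end{aligned}\tag{1.1}
$$

where the functions are smooth ($C^\infty$) on $\mathbb R^n$, $h$ takes values in $\mathbb R^{n-k}$, and $k\ge1$. Write $A(x)=\{i\mid g_i(x)=0\}$. *We assume throughout that the feasible set $F$ is nonempty and compact, and that each $x\in F$ is nondegenerate:* the gradients of the components of $h$ and of the $g_i$, $i\in A(x)$, are linearly independent. Thus $F$ is a $k$-dimensional manifold with corners.

Robinson mapped a neighborhood of a nondegenerate point diffeomorphically onto part of a polyhedral convex set. He then used strong convexity of the transformed objective on the affine hull of the critical cone to prove that a local minimizer is Lipschitzian and Bouligand differentiable in the parameters. Good local behavior is thereby explained by a convex model with linear constraints. We ask when a single model of this kind describes the entire program.

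To state the answer, let $F_I=\{x\in F\mid I\subset A(x)\}$. The nonempty sets $F_I$, including $F_\emptyset=F$, are the *faces* of $F$. Near $x\in F$ there are coordinates $(u,t)$, centered at $x$, with $t_i=g_i$ for $i\in A(x)$, in which $F$ is the set $\{t\ge0\}$. We call $x$ *critical* if $f_u(x)=0$. Its Lagrange multipliers are then $\lambda_i=\partial f/\partial t_i$, and we put $B(x)=\{i\in A(x)\mid\lambda_i<0\}$. The point $x$ is a *stationary* (Karush–Kuhn–Tucker) point for minimizing $f$ on $F_I$ exactly when it is critical and

$$B(x)\subset I\subset A(x).\tag{1.2}$$

The *strong second-order sufficient condition* for that problem, which is the condition used in [11] and [14], requires $f''(x)$ to be positive definite on the subspace

$$\{(u,t)\mid t_i=0\text{ whenever } i\in I\text{ or }\lambda_i\ne0\}.\tag{1.3}$$

DEFINITION 1.1: The program (1.1) is *facially stable* if each face has exactly one stationary point and the strong second-order sufficient condition holds there. It is *strictly complementary* if no critical point has a zero multiplier.

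Let $\Delta=\{y\in\mathbb R^k\mid \ell_i(y)\ge0,\ i=1,\dots,m\}$ be a simple $k$-dimensional polytope with $m$ facets, the $\ell_i$ being affine. We say that $F$ is *modelled on* $\Delta$ if $F_I\neq\emptyset$ precisely when $\Delta_I\ne\emptyset$. A diffeomorphism is *face-preserving* if it carries each face onto the face with the same index set. We write

$$f^{[N]}(x,z)=f(x)+\|z\|^2,\qquad (x,z)\in F\times\mathbb R^N,$$

and call two programs *$N$-equivalent* if a face-preserving diffeomorphism transforms one of these extended objectives into the other. For $N=0$ this is an ordinary change of variables.

Face-preserving diffeomorphisms preserve critical points and the signs of multipliers. They also preserve the second-order condition, because (1.3) is the tangent space of a face and $f'(x)$ vanishes on it. Hence $N$-equivalence preserves facial stability.

Our main result, Theorem 3.3, says that a program modelled on $\Delta$ is 6-equivalent to a strongly convex program on $\Delta$ if and only if it is facially stable. For $k\le4$ no extra variables are needed. Theorem 3.6 adds that a strictly complementary, facially stable program of this kind is determined, up to the same equivalence, by the finitely many numbers $\min_{F_I}f$. These are existence theorems, and they do not bound the conditioning of the change of variables.

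Programs that become convex under a change of variables were studied by Craven [4] and by Hanson and Mond [8]. Recent algorithms for such programs take the existence of the transformation as a hypothesis [6]. The closest existence results known to us treat the objective or the feasible set alone. Without constraints there is the global Morse lemma, which Boumal, Criscitiello and Rebjock [1] extend to Polyak–Łojasiewicz functions with nonisolated minimizers. Without an objective, Wiemeler [17] and Davis [5] determine when a manifold with corners is diffeomorphic to a simple polytope, and we use their theorem. Facial stability is a smooth counterpart of the complete unimodality of [18]. Our proofs also use Cerf's correspondence between functions without critical points and pseudo-isotopies [3], and Moser's deformation method [12].

Section 2 constructs a strongly convex function on $\Delta$ that agrees with the transformed objective near every critical point. Section 3 extends this agreement, one face at a time, to the whole feasible set, and draws the consequences. Section 4 shows that removing the extra variables for $k\ge5$ is equivalent to a problem about the 4-sphere. The results from differential topology that we use are stated in the Appendix.

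**2. A convex model of the objective.** We shall often use the fact that a compactly supported, time-dependent vector field tangent to all faces generates face-preserving diffeomorphisms. Note also that in a facially stable program the stationary point of a face is the unique minimizer of $f$ on that face. By (1.2), distinct critical points then have distinct active sets, so there are finitely many of them.

The first lemma makes the objective convex near a critical point and adjusts the sizes of the multipliers.

LEMMA 2.1: *Let $x$ be a critical point of a facially stable program, with coordinates $(u,t)$ and multipliers $\lambda_i$. Let $c_i>0$ for $i\in A(x)$. There is a face-preserving diffeomorphism $\theta$ of $F$, fixing $x$ and supported in any given neighborhood of $x$, such that at $x$ the function $f\circ\theta$ has multipliers $c_i\lambda_i$ and a positive definite Hessian in these coordinates.*

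PROOF: Near $x$ put $\theta(u,t)=(u,t')$, where $t_i'=c_it_i+\kappa\lambda_it_i^2$, and let $D=\theta'(0)$. The multipliers of $f\circ\theta$ are $c_i\lambda_i$, and its Hessian at the origin is the quadratic form

$$w=(u,t)\mapsto f''(x)(Dw,Dw)+2\kappa\sum_i\lambda_i^2t_i^2 .$$

The sum vanishes exactly on the subspace (1.3) with $I=B(x)$. That subspace is invariant under $D$, so the first term is positive definite on it. Hence the whole form is positive definite for large $\kappa$.

The maps $(1-\tau)\,\mathrm{id}+\tau\theta$, $0\le\tau\le1$, are local diffeomorphisms that fix the origin and preserve each hyperplane $t_i=0$. Multiply their generating vector field by a cutoff function equal to 1 near the origin. The time-one map of the resulting field agrees with $\theta$ near $x$ and has the required support. This completes the proof.

LEMMA 2.2: *If (1.1) is facially stable and $F$ is modelled on $\Delta$, there is a face-preserving diffeomorphism of $\Delta$ onto $F$.*

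PROOF: By Theorem A.2, it suffices to show that each face $G=F_I$ of positive dimension becomes a standard disc when its corners are rounded. Let $x$ minimize $f$ on $G$, and suppose $f(x)=0$. By Lemma 2.1 there is a chart about $x$ in which $G$ and $f$ are convex. For small $\delta>0$, the set $G\cap\{f<2\delta\}$ is a convex subset of this chart. Choose $y_0\in G$ with $A(y_0)=I$ and $f(y_0)<\delta$.

On $G\cap\{f<2\delta\}$ the field $y\mapsto y_0-y$ points strictly into $G$, and it decreases $f$ wherever $f\ge\delta$. A point of $G$ with $f>\delta$ is not stationary, so by nondegeneracy it also has a strictly inward direction of descent. A partition of unity gives a strictly inward field $V$ on $G$ such that $Vf<0$ where $f\ge\delta$, and $V(y)=y_0-y$ where $f\le\delta$. Every trajectory of $V$ tends to $y_0$.

Let $\omega=\prod_{i\notin I}g_i$. Since $V\log\omega\to+\infty$ at the boundary of $G$, for small $\eta>0$ the set $G\cap\{\omega\ge\eta\}$ is a rounding of $G$ whose boundary is crossed inward by $V$. The flow of $V$ exhibits this set as a small ball about $y_0$ with a collar attached. It is therefore a standard disc, as required.

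We next construct convex functions with prescribed critical points.

LEMMA 2.3: *Let $y_1,\dots,y_r$ be distinct points of $\Delta$, with active sets $A_j$. Prescribe a sign ($-$, $0$ or $+$) for each pair $(j,i)$ with $i\in A_j$, and let $B_j\subset A_j$ consist of the indices with negative sign. Let $v_1,\dots,v_r$ be numbers such that*

$$v_l>v_j\quad\text{whenever } l\ne j\text{ and }B_j\subset A_l.\tag{2.1}$$

*a. There is a smooth strongly convex function $\phi_0$ on $\mathbb R^k$ for which each $y_j$ is critical, with value $v_j$ and with multipliers of the prescribed signs.*

*b. Suppose $q$ is smooth near each $y_j$ and has there the same value and gradient as $\phi_0$, and a positive definite Hessian. Then some smooth strongly convex $\phi$ on $\mathbb R^k$ agrees with $q$ near each $y_j$.*

PROOF: For (a), put

$$a_j(y)=v_j+\sum_{i\in A_j}\mu_{ji}\ell_i(y),$$

where $\mu_{ji}$ is $-R$, $0$ or $\varepsilon$ according to the prescribed sign. Let $l\ne j$. If $B_j\subset A_l$, then $a_j(y_l)=v_j+O(\varepsilon)$ independently of $R$. Otherwise $a_j(y_l)\to-\infty$ as $R\to\infty$. By (2.1) we can therefore choose $\varepsilon,R>0$, and then $\rho>0$, so that

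$$a_j(y_l)+\rho\|y_l-y_j\|^2<v_l\qquad(l\ne j).$$

The function $\max_j\{a_j(y)+\rho\|y-y_j\|^2-\rho\|y\|^2\}$ is a maximum of affine functions, and near $y_l$ it equals the $l$-th of them. Convolution with an even mollifier of small support makes it smooth, keeps it convex, and does not change it near the $y_l$. Adding $\rho\|y\|^2$ gives $\phi_0$.

For (b), let $\beta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Near $y_j$ write $d=\|y-y_j\|$, and for small $\eta>0$ put

$$\chi=\beta(\log d/\log\eta),\qquad \phi=\phi_0+\chi\,(q-\phi_0).$$

Then $\phi=q$ for $d\le\eta^2$ and $\phi=\phi_0$ for $d\ge\eta$. The first and second derivatives of $\chi$ are $O(d^{-1}/|\log\eta|)$ and $O(d^{-2}/|\log\eta|)$, while $q-\phi_0$ and its gradient are $O(d^2)$ and $O(d)$. Thus

$$\phi''=\chi q''+(1-\chi)\phi_0''+O(1/|\log\eta|),$$

which is uniformly positive definite for small $\eta$. This proves the lemma.

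PROPOSITION 2.4: *Suppose (1.1) is facially stable and $F$ is modelled on $\Delta$. There are a face-preserving diffeomorphism $\psi:\Delta\to F$ and a smooth strongly convex $\phi$ on $\mathbb R^k$ such that $f\circ\psi=\phi$ near every critical point of $f\circ\psi$. These critical points may be taken to be barycenters of faces of $\Delta$.*

PROOF: By Lemma 2.2 we may suppose $F=\Delta$. The relative interior of a face contains at most one critical point. Move it to the barycenter by the flow of a constant field parallel to the face, cut off near the segment joining the two points.

Let $y_j$ be the resulting critical points, with their values $v_j$ and the signs of their multipliers. By (1.2), $y_j$ is the unique minimizer on $\Delta_{B_j}$, so (2.1) holds. Take $\phi_0$ from Lemma 2.3(a). Apply Lemma 2.1 at each $y_j$, in affine coordinates and with disjoint supports, to give the objective the multipliers of $\phi_0$ and a positive definite Hessian. It then has the same value and gradient as $\phi_0$ at each $y_j$, and Lemma 2.3(b) completes the proof.

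**3. Global reduction, stability and classification.** It remains to compare two functions that agree near all their critical points. We first do so on a single face. As in the Appendix, $\mathcal M_j$ denotes the group of isotopy classes of compactly supported diffeomorphisms of $\mathbb R^j$.

LEMMA 3.1: *Let $G\subset\mathbb R^d$ be a polyhedral convex set with nonempty interior, where $d\ge1$. Let $\phi$ be smooth and strongly convex on $G$, with minimizer $a$, and put $\Lambda=(\operatorname{int}G)\setminus\{a\}$. Let $f$ be smooth on $G$ and equal to $\phi$ outside a compact subset $K$ of $\Lambda$, and suppose $f'\ne0$ on $\Lambda$.*

*a. If $d\ge6$, or if $\mathcal M_{d-1}$ is trivial, there is a compactly supported diffeomorphism $\theta$ of $\Lambda$ with $f\circ\theta=\phi$.*

*b. If $d\ge6$, or if $\mathcal M_{d-1}$ and $\mathcal M_d$ are both trivial, then $\theta$ can be chosen isotopic to the identity by a compactly supported isotopy of $\operatorname{int}G$.*

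PROOF: Suppose $\phi(a)=0$. Then $f>0$ on $\Lambda$, since otherwise $f$ would attain its minimum at a point of $K$.

Let $E$ be the set of unit vectors pointing from $a$ into $\operatorname{int}G$. If $a$ is an interior point, then $E=S^{d-1}$. Otherwise central projection identifies $E$ with an open convex subset of $\mathbb R^{d-1}$, so $E$ is diffeomorphic to $\mathbb R^{d-1}$. The derivative of $\phi$ along each ray from $a$ is positive on $\Lambda$. We can therefore use the direction $e$ and the value $s=\phi$ as coordinates:

$$\Lambda=\{(e,s)\mid e\in E,\ 0<s<b(e)\}.$$

Here $b(e)$ may be infinite, and $\inf b>0$ because $G$ coincides with a cone near $a$.

After enlarging $K$, a partition of unity gives a field $V$ on $\Lambda$ with $Vf=1$ everywhere and $V=\partial/\partial s$ outside $K$. Since $f$ is bounded on $K$, a maximal trajectory that meets $K$ has a first and a last point in $K$. Hence every trajectory begins along the inner end of some ray and finishes along the outer end of some ray. On the trajectory that finishes along the ray $e$, the function $f$ increases from $0$ to $b(e)$. Let $\sigma(e,s)$ be the point of that trajectory at which $f=s$.

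The map $\sigma$ is a bijection of $\Lambda$. Locally it is given by the flow of $V$ for time $s-s_1$ from $(e,s_1)$, with $s_1$ fixed beyond the last point of $K$ on the ray. Thus $\sigma$ is a diffeomorphism, and

$$f\circ\sigma=\phi.\tag{3.1}$$

It fixes every point whose ray, from that point outward, misses $K$. Choose $\delta>0$ smaller than $\inf b$, $\min_Kf$ and $\min_K\phi$. Then

$$\sigma(e,s)=(\alpha(e),s)\qquad(s\le\delta)$$

for a compactly supported diffeomorphism $\alpha$ of $E$. We must remove this twist near $a$.

Identify $\Lambda$ with $E\times\mathbb R$ by an increasing change of scale along each ray that depends only on $s$ where $s\le\delta$. Call the new coordinate $r$. Then $\sigma$ is a pseudo-isotopy with end $\alpha$, in the sense of the Appendix. In particular $\alpha$ preserves orientation, and it is the identity if $d=1$.

If $d\ge6$, Theorem A.1(b) gives a path of pseudo-isotopies $\sigma_\tau$ from the identity to $\sigma$, and we let $\alpha_\tau$ be their ends. If $d<6$ and $\mathcal M_{d-1}$ is trivial, let $\alpha_\tau$ be any compactly supported isotopy from the identity to $\alpha$. Choose a smooth $\beta(r)\in[0,1]$ that equals 1 near $-\infty$ and vanishes above the level corresponding to $s=\delta$. The maps

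$$\rho_\tau(e,r)=(\alpha_{\tau\beta(r)}(e),r)$$

preserve $\phi$. Therefore $\theta=\sigma\circ\rho_1^{-1}$ also satisfies (3.1), and it has compact support. This proves (a).

If $d\ge6$, the maps $\sigma_\tau\circ\rho_\tau^{-1}$ form the isotopy required in (b). In the other case (b) follows from the triviality of $\mathcal M_d$, since $\operatorname{int}G$ is diffeomorphic to $\mathbb R^d$. This completes the proof.

For the rest of this section we assume that

$$N=6,\qquad\text{or}\qquad N=0\ \text{ and either } k\le4\text{ or }\mathcal M_4\text{ is trivial}.\tag{3.2}$$

By Theorem A.1(a), the dimension of $Q=\Delta\times\mathbb R^N$ then satisfies the hypothesis of Lemma 3.1(a). The dimension of every proper face of $Q$ other than a point satisfies that of Lemma 3.1(b).

PROPOSITION 3.2: *Assume (3.2). Let $\phi$ be smooth and strongly convex on $Q$. Let $f$ be a smooth function on $Q$ that agrees with $\phi$ outside a compact set and near each critical point of $f$. Then $f\circ\Phi=\phi$ for some compactly supported, face-preserving diffeomorphism $\Phi$ of $Q$.*

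PROOF: Let $\Sigma$ be the set of critical points of $f$, and let $a_G$ be the minimizer of $\phi$ on a face $G$. A point of $\Sigma\cap\operatorname{ri}G$ is critical for $\phi$, so it equals $a_G$. Conversely, $f$ attains its minimum on $G$ at a point of $\Sigma$. That point is a local minimizer of $\phi$ on $G$, so it is $a_G$. Thus $\Sigma$ is the finite set of the points $a_G$.

List the faces of $Q$ in order of nondecreasing dimension. Suppose that $f=\phi$ near the union $P$ of the faces preceding $G=\Delta_I\times\mathbb R^N$. We shall compose $f$ with compactly supported, face-preserving diffeomorphisms, equal to the identity near $P\cup\Sigma$, so as to obtain $f=\phi$ near $G$ as well. Such compositions preserve the hypotheses, and the last step, with $G=Q$, gives the conclusion.

If $G$ is a point, it belongs to $\Sigma$ and there is nothing to do. Otherwise, since $P$ contains the relative boundary of $G$, Lemma 3.1 applies to the restrictions of $f$ and $\phi$ to $G$. If $G=Q$, the resulting $\theta$ finishes the proof. For a proper face we proceed in two stages.

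First we obtain equality on $G$. Choose affine coordinates $(u,t)$ with $t=(\ell_i)_{i\in I}$. Let $\theta_\tau$ be an isotopy from the identity to $\theta$, supported in a compact set $K\subset\operatorname{ri}G$. For small $\eta$, all the $\ell_i$ with $i\notin I$ are positive on $K\times[0,\eta]^I$, and this set misses $P$ and $\Sigma\setminus G$. Let $\beta(t)\in[0,1]$ be smooth, equal to 1 near the origin, and supported in $(-\eta,\eta)^I$. Then

$$(u,t)\mapsto(\theta_{\beta(t)}(u),t)$$

is a face-preserving diffeomorphism of $Q$. It is the identity near $P\cup\Sigma$, because $\theta$ is the identity near $a_G$. After composing with it, we have $f=\phi$ on $G$.

Next we obtain equality near $G$. Put $f_\tau=\phi+\tau(f-\phi)$, and let $Z=G\cap\operatorname{supp}(f-\phi)$, a compact subset of $(\operatorname{ri}G)\setminus\Sigma$. On $Z$ we have $\nabla_uf_\tau=\nabla_u\phi\ne0$. Hence $Z$ has a neighborhood on which $\nabla_uf_\tau\ne0$ for all $\tau\in[0,1]$ and $\ell_i>0$ for all $i\notin I$. Let $\chi$ be a cutoff function with compact support in this neighborhood, equal to 1 near $Z$. The field

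$$W_\tau=-\chi\,(f-\phi)\,\frac{\nabla_uf_\tau}{\|\nabla_uf_\tau\|^2}$$

changes only $u$, so it is tangent to all faces. It vanishes on $G$ and near $P\cup\Sigma$. On a neighborhood of $G$ it satisfies

$$f_\tau'W_\tau+(f-\phi)=0 .$$

Its flow $\Theta_\tau$ fixes $G$ pointwise, so $f_\tau\circ\Theta_\tau$ is independent of $\tau$ near $G$. Thus $f\circ\Theta_1=\phi$ near $G$, which completes the induction.

We can now prove the main result.

THEOREM 3.3: *Let (1.1) have smooth data and a compact, everywhere nondegenerate feasible set $F$ modelled on a simple polytope $\Delta\subset\mathbb R^k$. Let $N=6$; if $k\le4$, or if $\mathcal M_4$ is trivial, one may instead take $N=0$. The following are equivalent.*

*a. Each face of $F$ has exactly one stationary point, and the strong second-order sufficient condition holds there.*

*b. There are a smooth strongly convex function $\phi$ on $\mathbb R^k$ and a face-preserving diffeomorphism $\Psi:\Delta\times\mathbb R^N\to F\times\mathbb R^N$ such that*

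$$f^{[N]}(\Psi(y,z))=\phi(y)+\|z\|^2 .$$

PROOF: A strongly convex program on $\Delta$ is facially stable, so (b) implies (a) by the invariance noted in Section 1.

Assume (a). Take $\psi$ and $\phi$ from Proposition 2.4, and write $f_1=f\circ\psi$. If $N=0$, Proposition 3.2 applies directly to $f_1$ and $\phi$.

If $N=6$, choose a smooth $\gamma:[0,\infty)\to[0,1]$ that vanishes near 0, equals 1 for large arguments, and satisfies $\sup|\gamma'|\cdot\max_\Delta|\phi-f_1|<1$. For each $y$, the map $w\mapsto w+\gamma(w)(\phi-f_1)(y)$ is a diffeomorphism of $[0,\infty)$ equal to the identity near 0. Therefore

$$\Omega(y,z)=\Bigl(y,\ \bigl[1+\gamma(\|z\|^2)(\phi-f_1)(y)/\|z\|^2\bigr]^{1/2}z\Bigr)$$

is a face-preserving diffeomorphism of $Q$, equal to the identity for small $z$. We have

$$f_1^{[N]}\circ\Omega=f_1+\|z\|^2+\gamma(\|z\|^2)(\phi-f_1).$$

This function agrees with $\phi^{[N]}$ for large $z$. Its critical points are the points $(y,0)$ with $y$ critical for $f_1$, and it agrees with $\phi^{[N]}$ near these too. Take $\Phi$ from Proposition 3.2 and put $\Psi=(\psi\times\mathrm{id})\circ\Omega\circ\Phi$. This completes the proof.

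The reduction persists under perturbation, and the polyhedron does not move. This is the global counterpart of the parametric reduction in [14].

COROLLARY 3.4: *Let the data of (1.1) depend smoothly on a finite-dimensional parameter $p$, with feasible sets $F(p)$ lying in a fixed compact set. Suppose the hypotheses of Theorem 3.3 and condition (a) hold at $p_0$. For $p$ near $p_0$ there are face-preserving diffeomorphisms $\Psi_p:Q\to F(p)\times\mathbb R^N$, smooth in $p$, such that $f(\cdot,p)^{[N]}\circ\Psi_p$ is strongly convex on $Q$ with a modulus independent of $p$.*

PROOF: Nondegeneracy persists near $p_0$ by compactness. Hence the coordinate fields of the parameter space lift, locally and then by a partition of unity, to fields on $\{(x,p)\mid x\in F(p)\}$ tangent to all faces. Their flows give face-preserving diffeomorphisms $\xi_p:F(p_0)\to F(p)$, smooth in $p$, with $\xi_{p_0}=\mathrm{id}$.

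Put $\Psi_p=(\xi_p\times\mathrm{id})\circ\Psi$, with $\Psi$ as constructed above. The transformed objective is $\phi^{[N]}+e_p\circ X$, where $X$ is the first component of $\Psi$ and $e_p=f(\xi_p(\cdot),p)-f(\cdot,p_0)$. Now $e_p\to0$ in $C^2$ as $p\to p_0$. The first two derivatives of $X$ are bounded, since $X(y,z)=\psi(y)$ outside a compact set. The conclusion follows.

Under strict complementarity the convex model is essentially unique. The next lemma needs no restriction on the dimension.

LEMMA 3.5: *Let $\phi_0$ and $\phi_1$ be smooth convex functions defining facially stable, strictly complementary programs on $\Delta$. Suppose they have the same critical points, with the same values and the same signs of multipliers. Then the programs are 0-equivalent.*

PROOF: Put $\phi_\tau=(1-\tau)\phi_0+\tau\phi_1$. Each common critical point is stationary for $\phi_\tau$ on the same faces as before, and it satisfies the second-order condition. By convexity it is the only stationary point of those faces. Thus $\phi_\tau$ has no other critical points.

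We solve $\phi_\tau'W_\tau=\phi_0-\phi_1$ locally on $\Delta\times[0,1]$, with $W_\tau$ tangent to the faces. Near a noncritical point, a multiple of some $\partial/\partial u_j$ will do. At a critical point, the functions

$$\partial\phi_\tau/\partial u_j,\qquad t_i\,\partial\phi_\tau/\partial t_i$$

vanish, and their Jacobian is block triangular with nonsingular diagonal blocks $(\phi_\tau)_{uu}$ and $\operatorname{diag}(\lambda_i)$. They are therefore local coordinates, depending smoothly on $\tau$. Since $\phi_0-\phi_1$ vanishes at the point, it is a combination of these functions with smooth coefficients. The same combination of the fields $\partial/\partial u_j$ and $t_i\,\partial/\partial t_i$ is a local solution.

A partition of unity gives a global solution. Its flow satisfies $\phi_\tau\circ\Theta_\tau=\phi_0$, which proves the lemma.

The *value table* of (1.1) is the function $v(I)=\min_{F_I}f$ on the index sets of faces. Call a function $v$ on these sets *admissible* if they can be partitioned into intervals $\{I\mid B_j\subset I\subset A_j\}$ so that $v$ is constant on each interval, and $v(I)<v(J)$ whenever $I\subset J$ lie in different intervals.

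THEOREM 3.6: *Let $N$ be as in Theorem 3.3. Two facially stable, strictly complementary programs modelled on $\Delta$ are $N$-equivalent if and only if they have the same value table. The tables that occur are exactly the admissible ones.*

PROOF: Equivalent programs clearly have the same table. By (1.2) and the uniqueness of minimizers, that table is admissible, with one interval from $B(x)$ to $A(x)$ for each critical point $x$. The table determines these intervals, because nested index sets lie in the same interval exactly when their values are equal.

If two programs have the same table, their critical points therefore have the same active sets, values and signs. The convex models from Proposition 2.4, with critical points at barycenters, are then 0-equivalent by Lemma 3.5. Each program is $N$-equivalent to its model by the proof of Theorem 3.3.

Finally, given an admissible $v$, let $y_j$ be the barycenter of $\Delta_{A_j}$ and let $v_j=v(A_j)$. Prescribe negative signs on $B_j$ and positive signs on $A_j\setminus B_j$. Then (2.1) holds, and Lemma 2.3(a) gives a strongly convex, strictly complementary program with table $v$. This completes the proof.

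**Example I: Linear programs in nonlinear coordinates.** Let $F$ be modelled on $\Delta$, with each zero-dimensional face a single point. Suppose that these vertices are the only critical points and that no multiplier vanishes. Suppose also that an affine function $c$ takes the same values at the vertices of $\Delta$ as $f$ does at those of $F$; such a $c$ always exists when $\Delta$ is a simplex. Each edge of $F$ is an arc on which $f$ is strictly monotone, so the multipliers of $f$ and $c$ have the same signs. By (1.2), the program is facially stable and has the value table of $c$. It is therefore $N$-equivalent to the linear program $\min\{c(y)\mid y\in\Delta\}$.

**Example II: The proper faces matter.** On $[-1,1]\times[0,1]$ let $f(y)=y_2+\tfrac14(1-2y_2)y_1^2$. Since $\partial f/\partial y_2>0$, the origin is the only stationary point of the full problem, and it satisfies the second-order condition. However, the edge $y_2=1$ has three stationary points. Thus this program has no reduction of the kind in Theorem 3.3, for any $N$.

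**4. The role of the extra variables.** The extra variables were used to avoid faces of dimensions four and five. We now show that the difficulty belongs to the problem itself.

THEOREM 4.1: *Fix $k\ge5$. The following are equivalent.*

*a. Every facially stable program modelled on a simple $k$-dimensional polytope is 0-equivalent to a strongly convex program on that polytope.*

*b. The same holds for facially stable programs whose feasible set is the cube $[0,1]^k$.*

*c. Every orientation-preserving diffeomorphism of $S^4$ is isotopic to the identity; that is, $\mathcal M_4$ is trivial.*

PROOF: Theorem 3.3 shows that (c) implies (a), and (b) is a special case of (a). Assume (b), and let $\alpha$ be a compactly supported diffeomorphism of $\mathbb R^4$. We encode $\alpha$ in an objective function.

Let $\Delta=[0,1]^5$, $\mathbf 1=(1,\dots,1)$ and $c(y)=\sum y_i$. On $\Delta\setminus\{0\}$ use the coordinates $s=c(y)$ and $e=y/s-\mathbf 1/5\in\mathbf 1^\perp\cong\mathbb R^4$. By Theorem A.1(c), $\alpha$ is the end of a pseudo-isotopy $\sigma$. After rescaling, which does not change the class of $\alpha$, we may suppose that $\sigma$ is the identity for $\|e\|\ge1/10$ and for $s\ge3$, and that $\sigma(e,s)=(\alpha(e),s)$ for $s\le2$. The region $\|e\|\le1/10$, $0<s\le3$ lies in the interior of $\Delta$, so $\sigma$ is a face-preserving diffeomorphism of $\Delta\setminus\{0\}$.

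Put $f=c\circ\sigma^{-1}$ and $f(0)=0$. This function equals $c$ near the boundary of $\Delta$ and has no interior critical point, so it defines a facially stable program. So does $f(y)+\sum y_i'$ on $\Delta\times[0,1]^{k-5}$. Applying (b) and restricting to the face $y'=0$, we find that $f$ is 0-equivalent to a strongly convex function on $\Delta$. By Lemma 3.5 there is then a face-preserving diffeomorphism $\Psi$ of $\Delta$ with $f\circ\Psi=c$. Hence

$$\Theta=\sigma^{-1}\circ\Psi$$

preserves every slice $\Delta(s)=\Delta\cap\{c=s\}$, $0<s<5$. The map $\Psi$ itself preserves the slices with $s\le2$ or $s\ge3$.

We next attach an isotopy class to a diffeomorphism of a slice. Let $\omega(y)=\prod y_i(1-y_i)$, and let $\theta$ be a diffeomorphism of $\Delta(s)$ such that $\omega\circ\theta=a\omega$ with $a$ smooth and positive. Restrictions of face-preserving diffeomorphisms have this property. Along rays from the center $s\mathbf 1/5$, the derivative of $\log(a\omega)$ tends uniformly to $-\infty$ at the boundary of the slice. For small $\eta>0$, the sets

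$$\{a\omega\ge\eta\}\quad\text{and}\quad\{\omega\ge\eta\}$$

are therefore star-shaped, with smooth boundaries transverse to the rays, and $\theta$ maps the first onto the second. Identify each with the unit disc $D^4$ by a diffeomorphism that preserves the directions of rays and is a dilation near the center. For each set these identifications form a convex family. We thus obtain a class

$$[\theta]\in\pi_0\operatorname{Diff}(D^4)$$

that does not depend on $\eta$ or on the identifications. All choices can be made smoothly along a smooth path of pairs $(s,\theta)$, with $a$ varying smoothly, so $[\theta]$ is constant along such a path. In particular, $[\Theta|_{\Delta(s)}]$ is independent of $s$.

On $\Delta(9/2)$ we have $\Theta=\Psi$. The maps

$$y\mapsto\mathbf 1+r^{-1}\bigl[\Psi(\mathbf 1+r(y-\mathbf 1))-\mathbf 1\bigr],\qquad 0<r\le1,$$

preserve this slice and extend smoothly to $r=0$. The derivative $\Psi'(\mathbf 1)$ is diagonal and preserves $c$, so it is the identity. Hence the class of $\Theta$ is trivial.

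On $\Delta(1/2)$, the maps $y\mapsto\sigma^{-1}(r^{-1}\Psi(ry))$ similarly join $\Theta$ to $\sigma^{-1}$, which acts there as $\alpha^{-1}$. Choose the identification with $D^4$ to be a dilation on the support of $\alpha$. We conclude that a rescaled copy of $\alpha^{-1}$ is isotopic to the identity in $\operatorname{Diff}(D^4)$. By Theorem A.1(d), $\alpha$ is trivial in $\mathcal M_4$. This proves (c).

Gabai, Gay and Hartman [7] have announced that $\mathcal M_4$ is not trivial. Nothing above depends on that announcement. If it is correct, then four is exactly the largest dimension in which the extra variables can always be omitted.

**APPENDIX: RESULTS ON DIFFEOMORPHISMS**

We collect here the published results used above. Let $\mathcal M_j$ be the group of compactly supported diffeomorphisms of $\mathbb R^j$ modulo compactly supported smooth isotopy. For $j\ge1$ it is also the group of isotopy classes of orientation-preserving diffeomorphisms of $S^j$, and of diffeomorphisms of the disc $D^j$ fixing its boundary pointwise.

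Let $E$ be $S^j$ or $\mathbb R^j$. A *pseudo-isotopy* of $E$ is a diffeomorphism $\sigma$ of $E\times\mathbb R$ such that, for some compact $C\subset E$ and some $R>0$, $\sigma$ is the identity outside $C\times(-\infty,R]$ and has the form $(\alpha(e),r)$ for $r\le-R$. We call $\alpha$ its *end*. Paths of pseudo-isotopies are understood to be smooth, with common $C$ and $R$.

THEOREM A.1:

*a. $\mathcal M_j$ is trivial for $j\le3$ and for $j=5$.*

*b. If $j\ge5$, every pseudo-isotopy of $S^j$ or $\mathbb R^j$ is joined to the identity by a path of pseudo-isotopies.*

*c. Every compactly supported diffeomorphism of $\mathbb R^4$ is the end of a pseudo-isotopy.*

*d. The natural map $\mathcal M_4\to\pi_0\operatorname{Diff}(D^4)$ is injective.*

Part (a) is elementary for $j\le1$, and is due to Smale [15] for $j=2$ and to Cerf [2] for $j=3$. For $j=5$ it follows from [3] and the absence of exotic 6-spheres [10]. Part (b) is Cerf's pseudo-isotopy theorem [3]; both spaces of pseudo-isotopies have the homotopy type of $\operatorname{Diff}(D^{j+1})/O(j+1)$. Part (c) expresses the fact that every diffeomorphism of $S^4$ extends over $D^5$ [10], [16]. Part (d) follows from Hatcher's theorem that $O(4)\to\operatorname{Diff}(S^3)$ is a homotopy equivalence [9]. Indeed, the restriction fibration $\operatorname{Diff}(D^4)\to\operatorname{Diff}(S^3)$ is then surjective on fundamental groups, and its fiber has $\mathcal M_4$ as its group of components.

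THEOREM A.2 (Wiemeler [17], Davis [5]): *Let $F$ be a compact smooth $k$-manifold with corners whose faces $F_I$ have the incidence structure of the faces $\Delta_I$ of a simple $k$-polytope. Suppose each face, including $F$, is diffeomorphic to a standard disc after its corners are rounded. Then there is a diffeomorphism of $\Delta$ onto $F$ carrying each $\Delta_I$ onto $F_I$.*
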